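\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}

\begin{frontmatter}

\title{Verifying finite-horizon integral quadratic constraints
from data: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koch, Berberich, K\"ohler and Allg\"ower showed that a
finite-horizon integral quadratic constraint (IQC) for a
discrete-time linear time-invariant system can be tested by one
semidefiniteness condition on one noise-free trajectory. The
condition is sufficient if the input is persistently exciting of
suitable order, and it is necessary if the number of samples used
to fix the initial condition is at least the system order. Their
proof relies on Willems' fundamental lemma. We give a short,
self-contained proof of the full theorem, in which that lemma is
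replaced by one dimension count and an induction along a
trajectory that starts from rest. The argument needs no
polynomial matrices, no Cayley--Hamilton theorem and no
computation with the system matrices. For controllable systems,
it also yields the fundamental lemma itself.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Feedback theorems often need far less than a model of the plant.
A gain bound, a passivity index or, more generally, an integral
quadratic constraint (IQC) \cite{Megretski1997} can be enough to
certify a closed loop. It is therefore useful to know when such a
property can be read off from measurements.

For linear time-invariant (LTI) systems, dissipativity over a
finite horizon was studied from data in \cite{Maupong2017}, and
its verification was reduced to a semidefiniteness test in
\cite{Romer2019}. Koch, Berberich, K\"ohler and Allg\"ower
\cite{Koch2020} extended the test to IQCs with dynamic
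multipliers. This is their main theorem and the subject of the
present paper. Later work treats dissipativity over the infinite
horizon, with noisy data \cite{Koch2020b} or with dynamic supply
rates \cite{Waarde2026}.

The proof in \cite{Koch2020} combines Finsler's lemma, a
reduction to a single horizon as in \cite{Romer2019}, and the
fundamental lemma of Willems, Rapisarda, Markovsky and De Moor
\cite{Willems2005}. Nearly all of the difficulty lies in the last
ingredient. It states that the windows of one sufficiently
excited trajectory of a controllable system span all trajectories
of the window length. The original proof works with polynomial
annihilators. The state-space proofs in
\cite{Waarde2020,Berberich2023} use the Cayley--Hamilton theorem
to establish the rank of a matrix of states and inputs, and they
then pass from this matrix to trajectories. A constructive proof
for a single input is given in \cite{Markovsky2023}.

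Our proof works directly with the trajectory that is to be
represented. For a system of order $n$, persistency of excitation
leaves at most $n$ directions missing from the data. Hence, some
nontrivial combination of $n+1$ shifts of that trajectory lies in
the span of the data. Truncating this relation expresses one
window through the data and earlier windows. If the trajectory
starts from rest, its earliest windows are zero, and induction
finishes the argument. The idea of playing $n+1$ shifts against a
space of dimension $n$ is due to \cite{Willems2005,Waarde2020},
where it is applied to vectors in a left kernel. Our contribution
is to apply it to a trajectory from rest, which makes the
remaining steps of those proofs unnecessary.

Sec.~\ref{sec:setup} fixes the setting, and Sec.~\ref{sec:main}
contains the complete proof of the theorem. In
Sec.~\ref{sec:fundamental}, we recover the fundamental lemma and
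compare the argument with earlier ones.

\section{Problem Formulation}
\label{sec:setup}

\subsection{Notation}

Finite sequences are identified with their stacked vectors. The
window of length $K$ of a sequence $z$ that begins at time $t$ is
\begin{align*}
z_t^{[K]} := \col(z_t,\dots,z_{t+K-1}).
\end{align*}
The Hankel matrix of depth $K\le N$ of $\{w_k\}_{k=0}^{N-1}$ has
these windows as its columns,
\begin{align*}
H_K(w) := \begin{pmatrix}
w_0^{[K]} & w_1^{[K]} & \cdots & w_{N-K}^{[K]}
\end{pmatrix}.
\end{align*}
We write $\im X$ for the column span of a matrix $X$, $X^\perp$
for a matrix whose columns span the kernel of $X$, and $\otimes$
for the Kronecker product. An empty matrix counts as positive
semidefinite.

\subsection{Setup}

Let $G$ be a discrete-time LTI system with $m$ inputs, $p$
outputs and a minimal realization
\begin{align}
x_{k+1}=Ax_k+Bu_k, \qquad y_k=Cx_k+Du_k
\label{eq:sys}
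\end{align}
of order $n$. Minimality means that $(A,B)$ is controllable and
$(A,C)$ is observable.

\begin{defn}
A sequence $z_k=\col(u_k,y_k)$, indexed by an interval of
integers, is a \emph{trajectory} of $G$ if \eqref{eq:sys} holds
on that interval for some state sequence $x$. A trajectory
indexed by all of $\mathbb{Z}$ \emph{starts from rest} if its
input and state, and hence its output, vanish for $k<0$.
\end{defn}

Every finite trajectory on $\{0,\dots,K-1\}$ with $x_0=0$ extends
to one that starts from rest: take the input to be zero at all
other times.

Let $\mathcal{B}_K$ be the set of trajectories of length $K$. By
time invariance, it contains every window of length $K$ of every
trajectory. An element of $\mathcal{B}_K$ is a linear function of
its initial state and its $K$ inputs, so $\mathcal{B}_K$ is a
vector space with
\begin{align}
\dim \mathcal{B}_K \le mK+n .
\label{eq:dim}
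\end{align}
The data consist of one exactly measured trajectory
$w_k=\col(u_k,y_k)$, $k=0,\dots,N-1$. From here on, $u$ denotes
its input. Note that $\im H_K(w)\subseteq\mathcal{B}_K$.

\begin{defn}
The input $u$ is \emph{persistently exciting of order} $K$ if
$K\le N$ and $\rank H_K(u)=mK$.
\end{defn}

\subsection{Finite-Horizon Integral Quadratic Constraints}

As in \cite{Koch2020}, the multiplier is given in factored form
$P(z)=\Psi^\top(z^{-1})M\Psi(z)$. Here, $M$ is a real symmetric
matrix and $\Psi$ is a causal, stable LTI filter with $m+p$
inputs, zero initial condition and impulse response
$g_0,g_1,\dots$. For a sequence $v=\col(v_0,\dots,v_{K-1})$ of any
finite length $K$, put
\begin{align*}
J(v):=\sum_{k=0}^{K-1} r_k^\top M r_k, \qquad
r_k:=\sum_{j=0}^{k} g_{k-j}v_j .
\end{align*}
In matrix form, $r=T_K(\Psi)v$, where $T_K(\Psi)$ is the block
lower triangular Toeplitz matrix with first block column
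$\col(g_0,\dots,g_{K-1})$. Placing zero samples in front of $v$
only places as many zero samples in front of $r$. Therefore,
\begin{align}
J\big(\col(0,\dots,0,v)\big)=J(v).
\label{eq:pad}
\end{align}

\begin{defn}[\cite{Koch2020}]
\label{def:iqc}
The system $G$ satisfies the $L$-\emph{IQC} given by $(\Psi,M)$
if $J\big(z_0^{[K]}\big)\ge0$ for all $K=1,\dots,L$ and all
trajectories $\{z_k\}_{k=0}^{L-1}$ of $G$ with $x_0=0$.
\end{defn}

\section{Data-Based Characterization of IQCs}
\label{sec:main}

We first show that the data span every window of a trajectory
that starts from rest. This is the only place where the
excitation is used.

\begin{lem}
\label{lem:rest}
Let $u$ be persistently exciting of order $L+n$, and let $z$ be a
trajectory of $G$ that starts from rest. Then
$z_t^{[L]}\in\im H_L(w)$ for all $t\in\mathbb{Z}$.
\end{lem}

\begin{pf}
We use induction on $t$. For $t\le -L$, the window is zero. Now
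fix $t$ and assume the claim for all earlier times.

The rows of $H_{L+n}(u)$ are among those of $H_{L+n}(w)$, so the
latter has rank at least $m(L+n)$. By \eqref{eq:dim}, its image
has codimension at most $n$ in $\mathcal{B}_{L+n}$. Any $n+1$
elements of $\mathcal{B}_{L+n}$ are thus linearly dependent
modulo this image. In particular, there are scalars
$c_0,\dots,c_n$, not all zero, and scalars $\beta_l$ such that
\begin{align*}
\sum_{j=0}^{n} c_j\, z_{t-j}^{[L+n]}
=\sum_{l=0}^{N-L-n}\beta_l\, w_l^{[L+n]} .
\end{align*}
Let $i$ be the smallest index with $c_i\ne0$. Deleting the first
$i$ and the last $n-i$ samples on both sides gives
\begin{align*}
c_i\, z_t^{[L]}+\sum_{j=i+1}^{n} c_j\, z_{t-(j-i)}^{[L]}
=\sum_{l=0}^{N-L-n}\beta_l\, w_{l+i}^{[L]} .
\end{align*}
The windows on the right are columns of $H_L(w)$, since
$l+i\le N-L$. The windows in the sum on the left begin before
$t$, so they lie in $\im H_L(w)$ by the induction hypothesis.
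Hence, so does $z_t^{[L]}$. \hfill\qed
\end{pf}

To state the test, let $\tilde V^\nu$ be the matrix that selects
the first $\nu$ samples of a sequence of length $L$, and set
\begin{align*}
V_L^\nu(w)&:=\big(\tilde V^\nu H_L(w)\big)^\perp, &
Z&:=H_L(w)V_L^\nu(w).
\end{align*}
By construction, $\im Z$ consists of exactly those elements of
$\im H_L(w)$ whose first $\nu$ samples vanish. The following is
the theorem of \cite[Sec.~3]{Koch2020}.

\begin{thm}
\label{thm:main}
Let $\{w_k\}_{k=0}^{N-1}$ be a trajectory of $G$ with input $u$,
let $0\le\nu<L\le N$, and consider the condition
\begin{align}
Z^\top T_L^\top(\Psi)\,(I_L\otimes M)\,T_L(\Psi)\,Z\succeq0 .
\label{eq:lmi}
\end{align}
\textbf{(i)} If $u$ is persistently exciting of order $L+n$ and
\eqref{eq:lmi} holds, then $G$ satisfies the $(L-\nu)$-IQC given
by $(\Psi,M)$.

\textbf{(ii)} If $\nu\ge n$ and $G$ satisfies the $(L-\nu)$-IQC
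given by $(\Psi,M)$, then \eqref{eq:lmi} holds.
\end{thm}

\begin{pf}
Condition \eqref{eq:lmi} says precisely that $J\ge0$ on $\im Z$.

\textbf{(i)} Take a trajectory $z$ of length $L-\nu$ with
$x_0=0$, extend it to one that starts from rest, and let
$1\le K\le L-\nu$. The window $v=z_{K-L}^{[L]}$ consists of
$L-K\ge\nu$ zero samples followed by $z_0^{[K]}$. It lies in
$\im H_L(w)$ by Lem.~\ref{lem:rest}, and therefore in $\im Z$.
With \eqref{eq:pad}, we obtain
$J\big(z_0^{[K]}\big)=J(v)\ge0$.

\textbf{(ii)} Any $v\in\im Z$ is a trajectory whose first $\nu$
inputs and outputs vanish. Its state thus satisfies
$x_\nu=A^\nu x_0$ and $CA^kx_0=0$ for $k=0,\dots,\nu-1$. Since
$\nu\ge n$, observability gives $x_0=0$, and so $x_\nu=0$. Hence,
$v_\nu^{[L-\nu]}$ is a trajectory with zero initial state. By
\eqref{eq:pad} and the IQC,
$J(v)=J\big(v_\nu^{[L-\nu]}\big)\ge0$. \hfill\qed
\end{pf}

The zero padding in (i) and the observability argument in (ii)
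are standard, and they follow \cite{Romer2019,Koch2020}. Because
Lem.~\ref{lem:rest} covers all windows, part (i) treats all
horizons in Def.~\ref{def:iqc} at once. As in \cite{Koch2020},
part (i) does not need $\nu\ge n$, and part (ii) does not need
any excitation. In (ii), the bound $\nu\ge n$ may be replaced by
any bound which ensures that $\col(C,CA,\dots,CA^{\nu-1})$ has
rank $n$, as was also noted there.

\begin{rem}
\label{rem:rank}
The proof of Lem.~\ref{lem:rest} uses the excitation only through
\begin{align}
\rank H_{L+n}(w)\ge m(L+n).
\label{eq:rank}
\end{align}
Thus, Lem.~\ref{lem:rest} and Thm.~\ref{thm:main}(i) remain true
if persistency of excitation is replaced by $N\ge L+n$ together
with \eqref{eq:rank}. The outputs may contribute to this rank.
For exact rank conditions on the Hankel matrix of depth $L$, see
\cite{Markovsky2023b}.
\end{rem}

\begin{exmp}
Consider the unit delay $x_{k+1}=u_k$, $y_k=x_k$, with the data
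\begin{align*}
u=(0,0,1,0,0,0,0), \quad y=(1,0,0,1,0,0,0),
\end{align*}
and let $L=3$ and $\nu=n=1$. The matrix $H_4(u)$ has rank $3$, so
$u$ is not persistently exciting of order $4$. However, $H_4(w)$
has rank $4$, and \eqref{eq:rank} holds. The elements of $\im Z$
have input $(0,a,b)$ and output $(0,0,a)$ with arbitrary
$a,b\in\mathbb{R}$. For $\Psi=I_2$ and
$M=\mathrm{diag}(\gamma^2,-1)$, we find
$J=\gamma^2(a^2+b^2)-a^2$. Condition \eqref{eq:lmi} therefore
holds if and only if $\gamma^2\ge1$, which gives the correct gain
over a horizon of two steps.
\end{exmp}

\section{Relation to the Fundamental Lemma}
\label{sec:fundamental}

The proof of Thm.~\ref{thm:main} is complete, and it has not used
controllability. Adding this property turns Lem.~\ref{lem:rest}
into the full result of \cite{Willems2005} for the system
\eqref{eq:sys}. The brevity of our argument thus does not come
from settling for a weaker spanning statement.

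\begin{cor}[Fundamental lemma]
\label{cor:willems}
If $(A,B)$ is controllable and $u$ is persistently exciting of
order $L+n$, then $\im H_L(w)=\mathcal{B}_L$.
\end{cor}

\begin{pf}
Let $v\in\mathcal{B}_L$. Starting from rest, steer the state to
an initial state of $v$, and then apply the input of $v$. This
makes $v$ a window of a trajectory that starts from rest, so
$v\in\im H_L(w)$ by Lem.~\ref{lem:rest}. The reverse inclusion
always holds. \hfill\qed
\end{pf}

The statement of Lem.~\ref{lem:rest} is itself known. It follows
from \cite{Willems2005} for controllable systems, and from
\cite[Thm.~1]{Yu2021}, which extends \cite{Mishra2021}, in
general. What differs is the proof.

In \cite{Willems2005}, one starts from an annihilator of the
data. A dimension count on its $n+1$ shifts shows that a
polynomial multiple of it annihilates the system, and
controllability is then used to cancel the polynomial factor. The
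relation in our proof is the counterpart of this count for
trajectories. The cancellation becomes a division by the scalar
$c_i$, because all earlier windows have already been dealt with.

The proof in \cite{Waarde2020} starts from a vector in the left
kernel of the matrix of states and inputs, and it builds $n+1$
further vectors from $A$ and $B$. Their linear dependence and a
back substitution eliminate the input part. The Cayley--Hamilton
theorem, a second back substitution and the Kalman rank test
eliminate the state part. The resulting rank statement is finally
translated into one about trajectories. Of these steps, our proof
keeps the linear dependence and one induction.

In \cite{Berberich2023}, which builds on \cite{Green1986}, the
data are filtered with an annihilating polynomial of $A$. The
same rank statement then follows from the full row rank of a
structured matrix formed from this polynomial and the Markov
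parameters. That route gives quantitative bounds on the
excitation of the data, which ours does not. In return,
Lem.~\ref{lem:rest} needs neither the filter nor the structured
matrix. It uses only linearity, time invariance and the bound
\eqref{eq:dim}.

\section{Conclusion and Outlook}

The finite-horizon IQC test of \cite{Koch2020} for noise-free
data follows from a dimension count, an induction over time, and
the usual zero-padding and observability arguments. The same
induction proves the fundamental lemma for controllable systems.
Since it makes no reference to the system matrices beyond
\eqref{eq:dim}, it may also be useful for other classes of linear
shift-invariant systems in which such a dimension bound is
available.

\end{document}
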